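# The detection boundary for equality of latent positions in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How different must two vertices of a generalized random dot product graph be before a test can tell them apart, if neither the dimension nor the smallest eigenvalue is restricted? We determine the minimax boundary, with its exact constant, for equality of latent positions and for equality up to scaling. In terms of the mean squared difference between the two connection profiles, the boundary is $C_*\sqrt{(1-\rho)/(n\rho)}$, where $\rho$ is the sparsity factor. The constant depends on the type of signature but not on the dimension. Positive semidefinite models, and models with a single positive eigenvalue, need no assumption beyond comparable entries in the edge probability matrix. For every other signature the constant grows linearly with a bound on the squared row norms of the canonical representation, and without that bound even a constant difference is undetectable. The boundary is attained by a spectral test that holds its level in finite samples. The average degree may diverge arbitrarily slowly.

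## 1 Introduction

Many network models assign each vertex an unobserved vector that determines how it connects to the others. The generalized random dot product graph (GRDPG) [16] takes the edge probabilities to be inner products of these vectors, for a bilinear form with $a$ positive and $b$ negative directions. It contains the stochastic block model and its mixed membership and degree-corrected variants.

A basic question about such a graph is whether two given vertices play the same role. Fan, Fan, Han and Lv [9] studied it for mixed membership models. Du and Tang [8] treated the GRDPG and obtained chi-square limits under the null hypothesis and under local alternatives. Their tests detect squared differences of order $(n\rho)^{-1}$, whatever the signature $(a,b)$. They assume that the dimension is fixed and that every nonzero eigenvalue of the edge probability matrix has order $n\rho$. Their analysis uses a canonical representation $\mathbf Z$ of the latent positions, which they show has the least spectral and Frobenius norm.

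In this paper we ask what can be detected when those two assumptions are removed, and whether the signature is then still irrelevant. The answer involves two distances between the same pair of vertices. One is the distance between their rows in the edge probability matrix, and the other is the distance between their rows in $\mathbf Z$. The ratio of the squares of these distances must exceed the Kesten–Stigum level $\sqrt{n\rho(1-\rho)}$.

This gives a sharp minimax boundary of order $(n\rho)^{-1/2}$, which is the same in dimension three as in dimension $n$. The signature enters by limiting how long the rows of $\mathbf Z$ can be. They are automatically short if $b=0$ or $a=1$. Otherwise they can be long even though the latent positions are bounded.

The closest later works are [10, 20, 21]. They weaken the assumptions of [8, 9], but use only eigenvalues of larger order than $\sqrt{n\rho}$ and need at least logarithmic degrees. The boundary found here is determined by eigenvalues of order exactly $\sqrt{n\rho}$. We reach them with a statistic built from the Bethe Hessian, which we analyse without any eigengap, rank bound or equal-degree assumption.

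Section 2 sets out the model. Section 3 constructs the test. Section 4 gives the detection boundary and compares it with earlier work, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Model Setting

### 2.1 The model and its canonical representation

**Definition 2.1.** Let $a\ge1$, $b\ge0$ and $d=a+b$. Let $\mathbf I_{a,b}$ be diagonal with $a$ entries $1$ and $b$ entries $-1$. Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $X_k$, and suppose $\mathbf K=\mathbf X\mathbf I_{a,b}\mathbf X^\top$ has entries in $[0,1]$. Put $\mathbf P=\rho\mathbf K$. A GRDPG is a symmetric matrix $\mathbf A$ with zero diagonal and independent entries $A_{kl}\sim\mathrm{Bernoulli}(P_{kl})$, $k<l$.

We do not require $\mathbf X$ to have full column rank, and $a$, $b$, $\rho$ may depend on $n$. If $\mathbf P=\mathbf U\boldsymbol\Lambda\mathbf U^\top$ is the eigendecomposition, the canonical representation is $\mathbf Z=\mathbf U|\boldsymbol\Lambda|^{1/2}$, with rows $Z_k$. Thus $\mathbf Z\mathbf Z^\top=|\mathbf P|:=(\mathbf P^2)^{1/2}$.

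Fix constants $c\in(0,1)$ and $M\ge2/c$. We use the following conditions.

**Condition A.** $c\le K_{kl}\le1$ for all $k,l$, including $k=l$.

**Condition B.** $\max_k\|Z_k\|^2\le M\rho$.

**Condition C.** $n\rho\to\infty$, and either $\rho\to0$ (the sparse regime) or $\rho$ is a constant in $(0,1/2]$ (the dense regime).

Condition A is also assumed in [8]. Condition B is a finite-sample version of a summability condition for indefinite kernels; see [12] and [20, Eq. (3.23)]. For two families of signatures it is no restriction.

**Proposition 2.2.** *If $b=0$ or $a=1$, then Condition A implies Condition B.*

### 2.2 Hypotheses and minimax risk

Fix vertices $i\ne j$. We consider the two hypotheses of [8], each with a set $\Omega$ of weights:

$$
\begin{aligned}
\mathbb H_0^{(1)}&:\ X_i=X_j, &\Omega&=\{(1,1)\};\\
\mathbb H_0^{(2)}&:\ X_i/\|X_i\|=X_j/\|X_j\|, &\Omega&=\{\omega\in[0,\infty)^2:\omega_1^2+\omega_2^2=2\}.
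\end{aligned}
$$

For $\omega\in\Omega$ let $e_\omega=\omega_1e_i-\omega_2e_j$, and put

$$
p_\omega=\mathbf Pe_\omega,\qquad z_\omega=\omega_1Z_i-\omega_2Z_j,\qquad
\delta(\omega)^2=\frac{\|p_\omega\|^2}{n\rho^2}=\frac1n\sum_{k=1}^n(\omega_1K_{ik}-\omega_2K_{jk})^2 .
$$

We measure departure from the null by $\delta=\min_{\omega\in\Omega}\delta(\omega)$. This vanishes under the null and is unaffected by the non-identifiability of $\mathbf X$. The minimax risk is

$$
\mathcal R_n(t)=\inf_\phi\Big\{\sup_{\rm null}\mathbb E\phi+\sup_{\delta^2\ge t}\mathbb E(1-\phi)\Big\},
$$

where $\phi$ ranges over all tests. The first supremum is over all GRDPGs with the given $(a,b,\rho)$ that satisfy the null. The second is over those that satisfy Conditions A and B and have $\delta^2\ge t$. Finally, set

$$
\tau=\sqrt{n\rho(1-\rho)},\qquad \gamma=\frac{\tau}{n\rho}=\sqrt{\frac{1-\rho}{n\rho}} .
$$

**Remark 2.3.** Suppose $\mathbf X$ has full column rank. The non-centrality expression in [8] for $\mathbb H_0^{(1)}$ equals $p^\top\mathbf X(\mathbf X^\top\mathbf D\mathbf X)^{-1}\mathbf X^\top p$. Here $p=p_{(1,1)}$, and $\mathbf D$ is diagonal with entries $P_{ik}(1-P_{ik})+P_{jk}(1-P_{jk})$. Under Condition A with $\rho\le1/2$, it lies between $n\rho\delta^2/2$ and $n\rho\delta^2/c$.

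## 3 Test Statistic Using the Bethe Hessian

### 3.1 Estimating the informative directions

Let $R=\{1,\dots,n\}\setminus\{i,j\}$ and $m=n-2$. A set used as a subscript denotes a subvector or principal submatrix. Fix $\eta\in(0,1)$, and put $\kappa=\tau\sqrt{1+\eta}$ and $\mathbf B=\mathbf A_R/\kappa$. Estimate the scaled total variance of row $k\in R$ by

$$
\hat V_k=\begin{cases}\kappa^{-2}\sum_{l\in R}A_{kl}&\text{in the sparse regime},\\[2pt]
\kappa^{-2}\|(\mathbf I-\boldsymbol\Gamma)\mathbf A_Re_k\|^2&\text{in the dense regime}.\end{cases}
$$

Here $\boldsymbol\Gamma$ projects onto the eigenvectors of $\mathbf A_R$ whose eigenvalues exceed $n^{3/4}$ in modulus. Let $S=\{k\in R:\hat V_k\le1\}$ and $\hat{\mathbf V}=\operatorname{diag}(\hat V_k)$. Our version of the Bethe Hessian [17] is

$$
\mathbf W(r)=r\mathbf I+r^{-1}\hat{\mathbf V}_S-\mathbf B_S .
$$

**Definition 3.1.** Let $g(r)=\min\{1,(|r|-1-\eta)_+/\eta\}$. For each real $r$ with $|r|>1$ at which $\mathbf W(r)$ is singular, choose a basis of its kernel that is orthonormal for the inner product $y^\top(\mathbf I-r^{-2}\hat{\mathbf V}_S)y'$. Define
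$$\mathbf F=\sum g(r)\,yy^\top,$$
where the sum is over these $r$ and their basis vectors $y$. Pad $\mathbf F$ with zeros to size $n\times n$.

These values of $r$ are eigenvalues of $\begin{pmatrix}\mathbf B_S&-\hat{\mathbf V}_S\\ \mathbf I&\mathbf 0\end{pmatrix}$, so one eigendecomposition yields $\mathbf F$.

**Theorem 3.2.** *Assume Conditions B and C. There is a constant $C=C(\eta,M)$ such that the following hold.*

1. *$\mathbf 0\preceq\mathbf F\preceq C\mathbf I$, and $\operatorname{rank}\mathbf F\le\min(d,C\tau)$ with probability tending to one.*
2. *For any deterministic sequences of unit vectors $u,v$ supported on $R$,*
$$u^\top\mathbf Fv-u^\top g(\mathbf P/\kappa)v\to0\quad\text{in probability.}$$

### 3.2 Testing equality and equality up to scaling

Put $\Delta_k(\omega)=\omega_1A_{ik}-\omega_2A_{jk}$ and

$$
T(\omega)=\sum_{k\ne l}F_{kl}\,\Delta_k(\omega)\Delta_l(\omega).
$$

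At level $\alpha\in(0,1)$, we reject when

$$
\min_{\omega\in\Omega}T(\omega)>\rho\|\mathbf F\|_F\sqrt{8/\alpha}. \tag{1}
$$

**Theorem 3.3.** *For either hypothesis, the test (1) has level at most $\alpha$ for every $n$ and every GRDPG satisfying the null.*

*Now assume Conditions B and C, fix $\epsilon\in(0,1)$, and take $\eta\le\epsilon/4$. The level $\alpha$ may depend on $n$. The power tends to one if*

$$
\|p_\omega\|^2\ge(1+\epsilon)\,\tau\,\|z_\omega\|^2\ \text{ for all }\omega\in\Omega,
\qquad\text{and}\qquad
\frac{n\rho\,\delta^2}{\sqrt{\min(d,\tau)/\alpha}}\to\infty. \tag{2}
$$

**Remark 3.4.** Since $\|p_\omega\|^2=z_\omega^\top|\boldsymbol\Lambda|z_\omega$, the first requirement says that a weighted average of the eigenvalue moduli exceeds $(1+\epsilon)\tau$. Under the assumptions of [8], this is automatic and Condition B holds for some $M$. At a fixed level the test is then consistent whenever $n\rho\delta^2\to\infty$. It therefore keeps the rate of [8] in that setting.

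## 4 The Detection Boundary

### 4.1 Sharp constants

When $d=1$, Condition A forces the nonzero eigenvalue to have order $n\rho$, and Remark 3.4 applies. The remaining signatures fall into three types. Define $C_*$ by the following table.

| Signature | $\mathbb H_0^{(1)}$ | $\mathbb H_0^{(2)}$ |
|---|---|---|
| $a\ge2,\ b=0$ | $2(1-c)$ | $2(1-c^2)/(1+c^2)$ |
| $a=1,\ b\ge1$ | $2(1-c)$ | $2(1-c)$ |
| $a\ge2,\ b\ge1$ | $4(M-c)$ | $4(M-c)$ |

**Theorem 4.1.** *Assume Condition C, and let $(a,b)$ vary arbitrarily with $n$ within one row of the table. For either hypothesis and every $\epsilon\in(0,1)$:*

1. *$\mathcal R_n\big((1+\epsilon)C_*\gamma\big)\to0$. This is achieved by (1) with $\eta=\epsilon/8$ and $\alpha=\tau^{-1/2}$.*
2. *$\mathcal R_n\big((1-\epsilon)C_*\gamma\big)$ tends to one in the sparse regime, and has positive lower limit in the dense regime.*

The test does not use $a$, $b$, $c$ or $M$. The lower bound covers all tests, whatever their computational cost. By Remark 2.3, in a sparse graph the non-centrality parameter can diverge like $\sqrt{n\rho}$ while no test has worst-case power above its level.

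The table also gives the cost of degree correction. In the positive semidefinite case it multiplies the boundary by $(1+c)/(1+c^2)$. In the other two cases it leaves the boundary unchanged.

In the first two rows, Condition B may be deleted by Proposition 2.2. In the third row it cannot be replaced by boundedness of the latent positions.

**Proposition 4.2.** *Let $a\ge2$ and $b\ge1$. In the definition of $\mathcal R_n$, replace Condition B by $\max_k\|X_k\|\le2$. Then $\mathcal R_n\big((1-c)^2/8\big)\to1$ for either hypothesis and any sequence $\rho\in(0,1]$.*

### 4.2 Relationship with previous work

1. Xie [21] allows $n\rho$ to be of order $\log n$, and improves local power by a one-step refinement. The smallest nonzero eigenvalue must be of larger order than $\sqrt{n\rho}$.

2. SIMPLE-RC [10] permits weak eigenvalues by discarding them. It needs $n\rho\gg\log^8n$, and the retained eigenvalues must be separated and at least $\sqrt{n\rho}\log\log n$. Its power analysis assumes that the retained directions carry a fixed share of the difference between the vertices. Inequality (2) guarantees such a share, and Theorem 4.1 shows that its constant is optimal.

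3. Tang and Cape [20] test equality for kernels of infinite rank. Their null limit uses an eigengap of larger order than $\sqrt{rn\rho\log n}$ at the embedding dimension $r$. Yan and Levin [22] give minimax bounds for estimating $\mathbf Z$ under eigenvalue constraints. We know of no published determination of the testing boundary in Theorem 4.1.

4. Non-backtracking and Bethe Hessian methods are known to reach the Kesten–Stigum threshold in block models and low-rank models [4, 7, 11, 14, 17, 18, 19]. Theorem 3.2 supplies what is needed here: an estimate of a whole spectral function of $\mathbf P$, for arbitrary rank and unequal degrees.

5. Several tools are borrowed. Self-avoiding walks come from [13], and our noise bound rests on [3]. The half-line operator in Section A.2 is a weighted analogue of the tree extension in [2]. The dense variance estimate uses spectral thresholding [5], and the deletion of the diagonal in $T$ follows [6]. The lower bound adapts the second moment method for block models [1, 15].

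## 5 Discussion

Without an eigenvalue assumption, the cost of distinguishing two vertices is governed by the signature and not by the dimension. The canonical representation explains why: its rows limit how much of the difference between two vertices can lie in directions that the rest of the graph does not reveal.

The results have some limitations. The test uses the upper bound $\rho$ on the edge probabilities. Its calibration is conservative, so the chi-square tests of [8, 21] should be preferred when their assumptions are credible. In the dense regime we assume $\rho\le1/2$, and below the boundary we prove only that consistent testing is impossible. The power results are asymptotic, and we report no numerical experiments.

## References

[1] Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.* 23.

[2] Bauerschmidt, R., Huang, J. and Yau, H.-T. (2019). Local Kesten–McKay law for random regular graphs. *Comm. Math. Phys.* 369.

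[3] Benaych-Georges, F., Bordenave, C. and Knowles, A. (2020). Spectral radii of sparse random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 56. Numbering as in arXiv:1704.02945.

[4] Bordenave, C., Lelarge, M. and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.* 46.

[5] Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43.

[6] Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38.

[7] Dong, D. and McKenzie, T. (2026). Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.

[8] Du, X. and Tang, M. (2021). Hypothesis testing for equality of latent positions in random graphs. arXiv:2105.10838.

[9] Fan, J., Fan, Y., Han, X. and Lv, J. (2022). SIMPLE: statistical inference on membership profiles in large networks. *J. R. Stat. Soc. B* 84.

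[10] Fan, J., Fan, Y., Lv, J. and Yang, F. (2022). SIMPLE-RC: group network inference with non-sharp nulls and weak signals. arXiv:2211.00128.

[11] Krzakala, F., Moore, C., Mossel, E., Neeman, J., Sly, A., Zdeborová, L. and Zhang, P. (2013). Spectral redemption in clustering sparse networks. *Proc. Natl. Acad. Sci.* 110.

[12] Lei, J. (2021). Network representation using graph root distributions. *Ann. Statist.* 49.

[13] Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

[14] Mohanty, S., Raghavendra, P. and Wu, D. X. (2024). Robust recovery for stochastic block models, simplified and generalized. *STOC*.

[15] Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

[16] Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C. E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B* 84.

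[17] Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*.

[18] Stephan, L. and Massoulié, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* 5.

[19] Stephan, L. and Zhu, Y. (2024). Community detection with the Bethe-Hessian. arXiv:2411.02835.

[20] Tang, M. and Cape, J. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.

[21] Xie, F. (2021). Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals. arXiv:2106.09840.

[22] Yan, H. and Levin, K. (2023). Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942.

## Appendix A: Proofs of main results

### A.1 Proof of Proposition 2.2

If $b=0$, then $|\mathbf P|=\mathbf P$ and $\|Z_k\|^2\le\rho$.

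If $a=1$, then $\mathbf P$ has exactly one positive eigenvalue, and it satisfies $\lambda_1\ge\mathbf 1^\top\mathbf P\mathbf 1/n\ge cn\rho$. With $u_1$ its unit eigenvector, $|\mathbf P|=2\lambda_1u_1u_1^\top-\mathbf P$. Since $\lambda_1(u_1^\top v)^2\le\|\mathbf Pv\|^2/\lambda_1$, every $v$ satisfies

$$
v^\top|\mathbf P|v\le\frac{2\|\mathbf Pv\|^2}{cn\rho}-v^\top\mathbf Pv. \tag{3}
$$

Taking $v=e_k$ gives $\|Z_k\|^2\le2\rho/c$. ∎

The constants $C_*$ come from a similar calculation.

**Lemma A.1.** *Under Conditions A and B, $\|z_\omega\|^2\le\rho\,(C_*+3\delta(\omega)/c)$ for all $\omega\in\Omega$.*

*Proof.* Note that $\omega_1\omega_2\le1$ and $\delta(\omega)\le\sqrt2$.

If $a=1$, then (3) with $v=e_\omega$ gives $\|z_\omega\|^2/\rho\le2\delta(\omega)^2/c+2\omega_1\omega_2-2c$, which suffices.

If $b=0$, then $\|z_\omega\|^2/\rho\le2-2c\,\omega_1\omega_2$. This settles $\mathbb H_0^{(1)}$. For $\mathbb H_0^{(2)}$, assume by symmetry that $\omega_1\ge\omega_2$. Every entry of $p_\omega/\rho$ is at least $c\omega_1-\omega_2$, so $\omega_2-c\omega_1\ge-\delta(\omega)$. Hence

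$$
(1+c^2)\omega_1\omega_2-2c=(\omega_2-c\omega_1)(\omega_1-c\omega_2)\ge-\sqrt2\,\delta(\omega).
$$

It follows that $\|z_\omega\|^2/\rho\le2(1-c^2)/(1+c^2)+\sqrt2\,\delta(\omega)$.

In the remaining case, $|\mathbf P|\succeq\mathbf P$ gives $\|Z_i+Z_j\|^2\ge4c\rho$. Therefore

$$
\begin{aligned}
\|z_\omega\|^2&=(\omega_1^2+\omega_1\omega_2)\|Z_i\|^2+(\omega_2^2+\omega_1\omega_2)\|Z_j\|^2-\omega_1\omega_2\|Z_i+Z_j\|^2\\
&\le\rho\{2M+\omega_1\omega_2(2M-4c)\}\le4(M-c)\rho. \qquad∎
\end{aligned}
$$

### A.2 Proof of Theorem 3.2

Put $\mathbf Q=\mathbf P_R/\kappa$ and $\mathbf H=\mathbf B-\mathbb E\mathbf B$, so that $\mathbf B=\mathbf Q+\mathbf H-\operatorname{diag}(\mathbf Q)$. Let $V_k=\sum_l\mathbb EH_{kl}^2$ and $\mathbf V=\operatorname{diag}(V_k)$. We may assume $\rho\le1/2$. Then

$$
|H_{kl}|\le\frac1\kappa,\qquad \mathbb EH_{kl}^2\le\frac1n,\qquad V_k\le\frac1{1+\eta},\qquad\|\operatorname{diag}(\mathbf Q)\|\to0 .
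$$

By Condition B, the nuclear norm satisfies $\|\mathbf Q\|_*\le\operatorname{tr}|\mathbf P|/\kappa\le2M\tau$. For vectors and matrices, $o_P(1)$ refers to the Euclidean and operator norms.

We first bound the noise, then approximate $\mathbf W(r)^{-1}$, and finally pass to $\mathbf F$.

**Lemma A.2.** *In the dense regime, $\|\hat{\mathbf V}-\mathbf V\|=o_P(1)$. In both regimes,*
$$\pm\mathbf H_S\preceq\mathbf I+\hat{\mathbf V}_S+o_P(1)\mathbf I.$$

*Proof.* Consider first the dense regime. Let $\mathbf N=\mathbf A_R-\mathbf P_R$. The standard bound for matrices with independent bounded entries gives $\|\mathbf N\|=O_P(\sqrt n)$. By Hoeffding's inequality, the largest entry of $\mathbf P_R\mathbf N$ in modulus is $O_P(\sqrt{n\log n})$. So, uniformly in $k$,

$$
\|\boldsymbol\Gamma\mathbf Ne_k\|\le n^{-3/4}\|\mathbf A_R\mathbf Ne_k\|\le n^{-3/4}\big(\|\mathbf N\|^2+\|\mathbf P_R\mathbf Ne_k\|\big)=O_P(n^{1/4}\sqrt{\log n}).
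$$

Let $f$ be the projection of $e_k$ onto the eigenvectors of $\mathbf P$ with eigenvalues above $n^{3/4}$ in modulus. Condition B gives $\|f\|^2\le Mn^{-3/4}$ and $\|\mathbf P(e_k-f)\|^2\le Mn^{3/4}$. Also $\|(\mathbf I-\boldsymbol\Gamma)\mathbf P_R\|\le n^{3/4}+\|\mathbf N\|$, and columns $i,j$ of $\mathbf P$ have norm at most $\sqrt n$. Hence

$$
\|(\mathbf I-\boldsymbol\Gamma)\mathbf P_Re_k\|\le\|\mathbf P(e_k-f)\|+(n^{3/4}+\|\mathbf N\|+\sqrt{2n})\|f\|=O_P(n^{3/8}).
$$

Together these bounds give $\max_k\|(\mathbf I-\boldsymbol\Gamma)\mathbf A_Re_k-\mathbf Ne_k\|=o_P(\sqrt n)$. Thus $\max_k|\hat V_k-\sum_lH_{kl}^2|=o_P(1)$. Hoeffding's inequality gives $\max_k|\sum_lH_{kl}^2-V_k|=o_P(1)$, and the first claim follows.

In the sparse regime, $\sum_lH_{kl}^2\le\hat V_k+n\rho^2/\kappa^2$. So in both regimes

$$
\sum_lH_{kl}^2\le\hat V_k+o_P(1)\quad\text{uniformly in }k. \tag{4}
$$

We now use two results of [3]. They apply to a symmetric $m\times m$ matrix with zero diagonal and independent centred entries above it, such that $\mathbb EH_{kl}^2\le1/m$ and $|H_{kl}|\le1/q$, where $2\le q\le m^{1/13}$.

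* *Theorem 2.5.* The non-backtracking matrix of $\mathbf H$ has spectral radius at least $1+t$ with probability at most $C_0m^{3-c_0q\log(1+t)}$, for $t\ge0$ and universal $C_0,c_0>0$.
* *Lemma 4.1.* Suppose $\lambda^2\ne H_{kl}^2$ for all $k,l$. Then $\lambda$ is an eigenvalue of the non-backtracking matrix if and only if $\boldsymbol\Psi(\lambda)$ is singular, where
$$\Psi_{kk}(\lambda)=1+\sum_l\frac{H_{kl}^2}{\lambda^2-H_{kl}^2},\qquad\Psi_{kl}(\lambda)=-\frac{\lambda H_{kl}}{\lambda^2-H_{kl}^2}\quad(k\ne l).$$

Take $q=\min(\kappa,m^{1/13})\to\infty$ and $\lambda_0=1+q^{-1/2}$. With probability tending to one, $\boldsymbol\Psi(\lambda)$ is nonsingular for all real $|\lambda|\ge\lambda_0$. It tends to $\mathbf I$ as $|\lambda|\to\infty$, so $\boldsymbol\Psi(\pm\lambda_0)\succ0$ on this event.

For $k\in S$, (4) gives $\sum_lH_{kl}^2\le1+o_P(1)$. Moreover $|\Psi_{kl}(\pm\lambda_0)\pm H_{kl}/\lambda_0|\le2H_{kl}^2/q$ for $k\ne l$. Bounding the error by its absolute row sums, we get

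$$
\mathbf 0\preceq\boldsymbol\Psi(\pm\lambda_0)_S\preceq\mathbf I+\hat{\mathbf V}_S\mp\mathbf H_S/\lambda_0+o_P(1)\mathbf I .
$$

Since $\lambda_0\to1$, the second claim follows. ∎

Let $w\in\mathbb C^R$ be deterministic with $\|w\|\le1$. A *path* of length $\ell$ is a sequence $\pi=(k_0,\dots,k_\ell)$ of distinct elements of $R$. Write $H_\pi=\prod_{t=1}^\ell H_{k_{t-1}k_t}$, and define

$$
(Y_\ell)_k=\sum_{\pi\text{ of length }\ell,\ k_0=k}H_\pi w_{k_\ell}.
$$

Thus $Y_0=w$ and $Y_1=\mathbf Hw$.

**Lemma A.3.** *For fixed $\ell\ge1$ and any deterministic matrix $\mathbf C$,*

$$
\mathbb E\|Y_\ell\|^2\le1,\qquad\mathbb E\|\mathbf CY_\ell\|^2\le\frac{2\|\mathbf C\|_F^2}{n},\qquad\mathbf HY_\ell=Y_{\ell+1}+\mathbf VY_{\ell-1}+o_P(1).
$$

*Proof.* Products of independent centred edge variables are orthogonal unless their edge sets agree. So if at most two terms of a sum share any edge set, its second moment is at most twice the sum of the individual second moments.

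Paths with a given first vertex have different edge sets, and at most $n^\ell$ paths have a given last vertex. This proves the first bound.

A path shares its edge set only with its reversal, and at most $n^{\ell-1}$ paths have two given endpoints. Hence $\mathbb E|v^\top Y_\ell|^2\le2\|v\|^2/n$ for deterministic $v$. Summing over the rows of $\mathbf C$ proves the second bound.

For the last claim, write $(\mathbf HY_\ell)_k=\sum_\pi H_{kk_0}H_\pi w_{k_\ell}$ and split the sum by the position of $k$ in $\pi$. Paths that avoid $k$ contribute $(Y_{\ell+1})_k$.

If $k=k_t$ with $t\ge2$, the $\ell+1$ edges are distinct and form a cycle with a tail. Given $k$ and $t$, the edge set determines the term up to the orientation of the cycle. For each $t$, these terms have second moment at most $2/n$ after summing over $k$.

Finally, take the terms with $k=k_1$ and subtract $V_k(Y_{\ell-1})_k$. With $\pi'$ ranging over paths of length $\ell-1$ from $k$, the result is

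$$
\sum_{\pi'}\sum_{l\notin\pi'}(H_{kl}^2-\mathbb EH_{kl}^2)H_{\pi'}w_{\mathrm{end}(\pi')}-\sum_{\pi'}H_{\pi'}w_{\mathrm{end}(\pi')}\sum_{l\in\pi'}\mathbb EH_{kl}^2 .
$$

Since $\operatorname{Var}(H_{kl}^2)\le1/(n\kappa^2)$, the two sums have second moments at most $2/\kappa^2$ and $\ell^2/n^2$ after summing over $k$. ∎

**Lemma A.4.** *Fix a purely imaginary $r$ with $|r|\ge2$, and let $u,v$ be as in Theorem 3.2. Then*

$$
u_S^\top\mathbf W(r)^{-1}v_S-u^\top(r\mathbf I-\mathbf P/\kappa)^{-1}v=o_P(1).
$$

*Proof.* The imaginary part of $\mathbf W(r)$ is definite, with eigenvalues at least $3/2$ in modulus. So $\mathbf G=\mathbf W(r)^{-1}$ exists and $\|\mathbf G\|\le1$.

Let $\tilde w=(r\mathbf I-\mathbf P/\kappa)^{-1}v$ and $w=\tilde w_R$. Since $v_i=0$, we have $r\tilde w_i=e_i^\top(\mathbf P/\kappa)(r\mathbf I-\mathbf P/\kappa)^{-1}v$. The inequality $|\lambda/(r-\lambda)|^2\le|\lambda|$ for real $\lambda$ then gives $|\tilde w_i|^2\le\|Z_i\|^2/\kappa\to0$. The same holds for $j$. The columns of $\mathbf P/\kappa$ have norm at most one, so

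$$(r\mathbf I-\mathbf Q)w=v_R+o(1).$$

Fix $L$ and put $x=\sum_{\ell=0}^Lr^{-\ell}Y_\ell$. By Lemma A.3, the following sum telescopes:

$$
(r\mathbf I+r^{-1}\mathbf V-\mathbf H)x=rw+\varepsilon_L+o_P(1),\qquad\varepsilon_L=r^{-L-1}\mathbf VY_L-r^{-L}Y_{L+1}.
$$

Here $\mathbb E\|\varepsilon_L\|\le2^{1-L}$. Let $x'$ be $x$ with its coordinates in $S$ set to zero. Then

$$
\mathbf W(r)x_S=v_S+\big[\varepsilon_L-\mathbf Q(x-w)+r^{-1}(\hat{\mathbf V}-\mathbf V)x+\mathbf Bx'\big]_S+o_P(1). \tag{5}
$$

We claim that

$$
\mathbf G[\mathbf Q(x-w)]_S,\qquad[(\hat{\mathbf V}-\mathbf V)x]_S,\qquad[\mathbf Bx']_S,\qquad x'\qquad\text{are all }o_P(1). \tag{6}
$$

Granting this, multiply (5) by $u_S^\top\mathbf G$. By (6) and Lemma A.3, the left side is $u_S^\top x_S=u^\top\tilde w+o_P(1)$. The right side differs from $u_S^\top\mathbf Gv_S$ by at most $\|\varepsilon_L\|+o_P(1)$. Letting $n\to\infty$ and then $L\to\infty$ proves the lemma.

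*Proof of (6) in the dense regime.* By Lemma A.2, $S=R$ with probability tending to one, and only the first term needs an argument. On that event,
$$\mathbf G\mathbf Q=\mathbf G(r\mathbf I+r^{-1}\hat{\mathbf V}-\mathbf N/\kappa)-\mathbf I,$$
which has norm $O_P(1)$. Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf Q$ with eigenvalues above one in modulus. Then

$$
\|\mathbf G\mathbf QY_\ell\|\le\|\mathbf G\mathbf Q\|\,\|\boldsymbol\Pi Y_\ell\|+\|\mathbf Q(\mathbf I-\boldsymbol\Pi)Y_\ell\| .
$$

For $\ell\ge1$ this is $o_P(1)$ by Lemma A.3, because $\|\boldsymbol\Pi\|_F^2+\|\mathbf Q(\mathbf I-\boldsymbol\Pi)\|_F^2\le\|\mathbf Q\|_*=O(\sqrt n)$.

*Proof of (6) in the sparse regime.* The first term is $o_P(1)$ by Lemma A.3, since $\|\mathbf Q\|_F^2/n\le2\rho$.

For the other terms, fix $0<t<\eta/(1+\eta)$ and put
$$f_k=(1+\hat V_k)\mathbf 1\{|\hat V_k-V_k|>t\}.$$
The indicator equals one for every $k\in R\setminus S$. We have $\mathbb E\hat V_k-V_k=O(\rho)$, and changing two edges moves $\hat V_k$ by at most $2/\kappa^2$. Bernstein's inequality and Cauchy–Schwarz therefore give, for large $n$ and all $k,l,l'$,

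$$
\mathbb E[f_k\mid A_{kl},A_{kl'}]\le\varsigma_n:=C_1e^{-c_1\kappa^2},
$$

with constants $C_1,c_1>0$ depending on $t$.

Removing the first edge of each path gives $x_k=w_k+\sum_lH_{kl}\chi_l$. The vector $\chi$ is built from paths that avoid $k$, so it is independent of row $k$, and $\mathbb E\|\chi\|^2\le1$. For $l\ne l'$ we have $\mathbb E|H_{kl}H_{kl'}|\le4\rho^2/\kappa^2$. Using $(\sum_l|\chi_l|)^2\le n\|\chi\|^2$, we obtain

$$
\mathbb E\sum_kf_k|x_k|^2\le2\varsigma_n\sum_k\Big(|w_k|^2+\frac1n+\frac{4n\rho^2}{\kappa^2}\Big)=O(\kappa^2\varsigma_n).
$$

This shows that $x'=o_P(1)$. Since $|\hat V_k-V_k|\le1$ on $S$, it also shows that $\|[(\hat{\mathbf V}-\mathbf V)x]_S\|\le t\|x\|+o_P(1)$, where $t$ is arbitrarily small. Finally, $\mathbf B$ has nonnegative entries and row sums $\kappa\hat V_k$. By Cauchy–Schwarz,

$$
\|[\mathbf Bx']_S\|^2\le\sum_{k\in S}\kappa\hat V_k\sum_{l\in R\setminus S}B_{kl}|x_l|^2\le\kappa^2\sum_lf_l|x_l|^2=O_P(\kappa^4\varsigma_n)=o_P(1).\qquad∎
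$$

*Completion of the proof of Theorem 3.2.* We realise the whole family $\mathbf W(r)$ through one self-adjoint operator. Let $\mathbf E=(\mathbf I-\hat{\mathbf V}_S)^{1/2}$. On square-summable sequences $(x_0,x_1,\dots)$ of vectors in $\mathbb C^S$, define

$$
(\mathcal Jx)_0=\mathbf B_Sx_0+\mathbf Ex_1,\qquad(\mathcal Jx)_1=\mathbf Ex_0+x_2,\qquad(\mathcal Jx)_t=x_{t-1}+x_{t+1}\quad(t\ge2).
$$

This is a finite-rank perturbation of the adjacency operator of $|S|$ half-lines. Its spectrum outside $[-2,2]$ therefore consists of eigenvalues.

Let $|r|>1$ and $\zeta=r+r^{-1}$. The square-summable solutions of $((\zeta-\mathcal J)x)_t=0$ for $t\ge1$ are given by $x_t=r^{-t}\mathbf Ex_0$. For these, $((\zeta-\mathcal J)x)_0=\mathbf W(r)x_0$. This has two consequences.

* For non-real $r$, the $(0,0)$ block of $(\zeta-\mathcal J)^{-1}$ is $\mathbf W(r)^{-1}$.
* For real $r$, eigenvectors with eigenvalue $\zeta$ correspond to $x_0\in\ker\mathbf W(r)$, and their squared norm is $x_0^*(\mathbf I-r^{-2}\hat{\mathbf V}_S)x_0/(1-r^{-2})$.

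Define $h(r+r^{-1})=g(r)/(1-r^{-2})$ for real $|r|>1$, and $h=0$ on $[-2,2]$. The function $h$ is nonnegative, bounded and continuous, and it tends to one at $\pm\infty$. It vanishes on $[-\zeta_1,\zeta_1]$, where $\zeta_1=1+\eta+(1+\eta)^{-1}>2$. By the second consequence,

$$\mathbf F_S=[h(\mathcal J)]_{00}.$$

In particular, $\mathbf 0\preceq\mathbf F\preceq\|h\|_\infty\mathbf I$.

To bound the rank, let $\mathcal J_0$ be $\mathcal J$ with $\mathbf H_S$ in place of $\mathbf B_S$. We have
$$2|x_0^*\mathbf Ex_1|\le x_0^*(\mathbf I-\hat{\mathbf V}_S)x_0+\|x_1\|^2,\qquad 2|x_t^*x_{t+1}|\le\|x_t\|^2+\|x_{t+1}\|^2.$$
With Lemma A.2, these give $\|\mathcal J_0\|\le2+o_P(1)$.

Split $\mathbf Q_S$ according to whether its eigenvalues exceed $(\zeta_1-2)/2$ in modulus. The large part has rank at most $k_*=\min\{d,4M\tau/(\zeta_1-2)\}$. So, with probability tending to one, $\mathcal J$ is an operator of norm at most $\zeta_1$ plus an operator of rank at most $k_*$. Its spectral subspace for $|\zeta|>\zeta_1$ then has dimension at most $k_*$. This proves part 1.

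For part 2, build $\mathcal J_*$ in the same way, with $(\mathbf P/\kappa,\mathbf 0)$ in place of $(\mathbf B_S,\hat{\mathbf V}_S)$. Its resolvent has $(0,0)$ block $(r\mathbf I-\mathbf P/\kappa)^{-1}$, and $[h(\mathcal J_*)]_{00}=g(\mathbf P/\kappa)$. Consider the bounded continuous functions $f$ for which

$$
u_S^\top[f(\mathcal J)]_{00}v_S-u^\top[f(\mathcal J_*)]_{00}v=o_P(1).
$$

They form a linear space that is closed in the supremum norm. It contains the constants, because $\max_{k\in R}\mathbb P(k\notin S)\to0$. By Lemma A.4, it contains $\lambda\mapsto(\zeta-\lambda)^{-1}$ for every purely imaginary $\zeta$ with $|\zeta|\ge3/2$.

These resolvent functions span a dense subspace of $C_0(\mathbb R)$. Indeed, a complex measure annihilating them has a Stieltjes transform that vanishes on a ray in each half-plane. The transform then vanishes identically, and so does the measure. Since $h-1\in C_0(\mathbb R)$, the space contains $h$. ∎

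### A.3 Proof of Theorem 3.3

The variables $\Delta_k(\omega)$, $k\in R$, are independent of each other and of $\mathbf F$, and each has variance at most $2\rho$. Under the null there is a deterministic $\omega^0\in\Omega$ with $\omega^0_1X_i=\omega^0_2X_j$, and the $\Delta_k(\omega^0)$ are centred. Given $\mathbf F$, the variable $T(\omega^0)$ has mean zero and variance at most $8\rho^2\|\mathbf F\|_F^2$. Chebyshev's inequality gives the level.

Now assume (2). All estimates below are uniform in $\omega\in\Omega$. Put $t=(1+2\eta)\kappa\le(1+3\epsilon/4)\tau$. Since $\lambda^2(1-g(\lambda/\kappa))\le t|\lambda|$,

$$
p_\omega^\top g(\mathbf P/\kappa)p_\omega\ge\|p_\omega\|^2-t\|z_\omega\|^2\ge\frac\epsilon8\|p_\omega\|^2. \tag{7}
$$

Let $s_\omega$ be $p_\omega$ with coordinates $i,j$ set to zero. Each coordinate satisfies $|(p_\omega)_k|\le\|Z_k\|\|z_\omega\|$, so
$$\|p_\omega-s_\omega\|^2\le2M\rho\|z_\omega\|^2=o(\|p_\omega\|^2).$$

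All the $s_\omega$ lie in the span of two deterministic orthonormal vectors $u_1,u_2$ supported on $R$. Applying Theorem 3.2 to these vectors and using (7),

$$
s_\omega^\top\mathbf Fs_\omega\ge(\epsilon/8-o_P(1))\|p_\omega\|^2 .
$$

Next we remove the diagonal. Since $g(\lambda)\le|\lambda|$, we have $g(\mathbf P/\kappa)_{kk}\le M\rho/\kappa\to0$. Apply Theorem 3.2 with $u=v=e_k$, where $k\in R$ maximises $\mathbb EF_{kk}$. Bounded convergence gives $\max_k\mathbb EF_{kk}\to0$. Hence

$$
\sum_kF_{kk}(s_\omega)_k^2\le\|s_\omega\|^2\sum_kF_{kk}(u_{1k}^2+u_{2k}^2)=o_P(\|p_\omega\|^2).
$$

Write $\Delta(\omega)=s_\omega+\omega_1\xi_i-\omega_2\xi_j$, where $\xi_i,\xi_j$ are the centred rows on $R$. Let $\mathbf F^\circ$ be $\mathbf F$ with its diagonal removed. Conditional second moments show that $\mathbf F^\circ$ evaluated between one of $u_1,u_2$ and one of $\xi_i,\xi_j$ is $O_P(\sqrt\rho)$. Evaluated between any two of $\xi_i,\xi_j$, equal or not, it is $O_P(\rho\|\mathbf F\|_F)$. Therefore

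$$
T(\omega)\ge(\epsilon/8-o_P(1))\|p_\omega\|^2-O_P\big(\sqrt\rho\,\|p_\omega\|+\rho\|\mathbf F\|_F\big).
$$

By Theorem 3.2, $\|\mathbf F\|_F=O_P(\sqrt{\min(d,\tau)})$. Also $\|p_\omega\|^2\ge n\rho^2\delta^2$. The second part of (2) now shows that the error terms and the threshold in (1) are all $o_P(\|p_\omega\|^2)$. ∎

### A.4 Proof of Theorem 4.1

*Upper bound.* Take any sequence of alternatives with $\delta^2\ge(1+\epsilon)C_*\gamma$. By Lemma A.1,

$$
\frac{\tau\|z_\omega\|^2}{\|p_\omega\|^2}\le\frac{\gamma\,(C_*+3\delta(\omega)/c)}{\delta(\omega)^2}\le\frac1{1+\epsilon}+O(\sqrt\gamma).
$$

So the first part of (2) eventually holds with $\epsilon/2$ in place of $\epsilon$. The second part holds because $n\rho\delta^2\ge C_*\tau$, while $\sqrt{\tau/\alpha}=\tau^{3/4}$. By Theorem 3.3 the power tends to one along every such sequence, and hence uniformly. The level $\tau^{-1/2}$ tends to zero.

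*Lower bound: construction.* We use the form $1\oplus\mathbf J$ on $\mathbb R^{1+\nu}$ and set any further coordinates to zero. For the three rows of the table, take $\mathbf J=(1)$, $(-1)$ and $\operatorname{diag}(1,-1)$ respectively, so that $\nu\in\{1,2\}$.

Fix $\vartheta\in(0,1)$ and put $\theta=\vartheta\gamma$. Then $\theta\to0$ and $n\theta\to\infty$. Let $\sigma_k$, $k\in R$, be independent and uniform on $\{\pm1\}^\nu$, and set

$$
X_k=(\sqrt{1-\nu\theta},\ \sqrt\theta\,\sigma_k),\qquad X_i=(x_i,y_i),\qquad X_j=(x_j,y_j).
$$

The last two positions do not depend on $n$, and are chosen as follows.

* For $\mathbb H_0^{(1)}$ in the first row, and for both hypotheses in the second, take $x_i=x_j=\sqrt{(1+c)/2}$ and $y_i=-y_j=\sqrt{(1-c)/2}$.
* For $\mathbb H_0^{(2)}$ in the first row, take $X_i=(\cos\varphi,\sin\varphi)$ and $X_j=(\cos\psi,-\sin\psi)$, where $\varphi+\psi=\arccos c$ and $\psi>0$ is small.
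* In the third row, take $x_i=x_j=\sqrt c$ and $y_i=-y_j=\sqrt{(M'-c)/2}\,(1,1)$, where $1<M'<M$.

In every case $K_{ii},K_{jj},K_{ij}\in\{c,1\}$ and $x_i,x_j\in(c,1)$. Also $K_{kl}\in[1-2\nu\theta,1]$ for $k,l\in R$. So Condition A holds for large $n$.

In the first two rows, Condition B follows from Proposition 2.2. In the third, let $\mathbf D=m\operatorname{diag}(1,\theta,\theta)$. Then $\mathbf D^{-1/2}\mathbf X^\top\mathbf X\mathbf D^{-1/2}\to\mathbf I$ in probability. Since $\mathbf D$ commutes with $\mathbf I_{2,1}$, it follows that $\mathbf I_{2,1}\mathbf X^\top\mathbf X\mathbf I_{2,1}\preceq(1+o_P(1))\mathbf X^\top\mathbf X$. Hence
$$\mathbf P^2\preceq(1+o_P(1))(\rho\mathbf X\mathbf X^\top)^2.$$
The square root is operator monotone, so $\max_k\|Z_k\|^2\le(1+o_P(1))M'\rho$. Thus Condition B holds with probability tending to one.

Put $x_\omega=\omega_1x_i-\omega_2x_j$ and $y_\omega=\omega_1y_i-\omega_2y_j$. The empirical second moment matrix of the vectors $(1,\sigma_k)$ tends to $\mathbf I$. So, uniformly in $\omega$,

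$$
\delta(\omega)^2\ge(1-o_P(1))(x_\omega^2+\theta\|y_\omega\|^2).
$$

Let $\omega^*$ be the unique zero of $x_\omega$ in $\Omega$. Since $\theta\to0$ and $\Omega$ is compact, $\delta^2\ge(1-o_P(1))\,\theta\|y_{\omega^*}\|^2$. For the three choices above, $\|y_{\omega^*}\|^2$ equals

$$
2(1-c),\qquad\frac{2(1-c^2)}{\cos^2\varphi+\cos^2\psi},\qquad4(M'-c).
$$

Choose $\vartheta$ close to $1$, $\psi$ close to $0$ and $M'$ close to $M$. Then, with probability tending to one, $\mathbf X$ is an admissible alternative with $\delta^2\ge(1-\epsilon)C_*\gamma$.

*Lower bound: indistinguishability.* Let $\mathbb P_1$ be the law of $\mathbf A$ averaged over $\sigma$. Let $\mathbb P_0$ be the same law with $y_i=y_j=0$. Let $\mathbb Q$ be the law in which every latent position keeps only its first coordinate. Then $\mathbb Q$ is a null law and $\mathbb P_0$ is a mixture of null laws. Write $L_0,L_1$ for the densities of $\mathbb P_0,\mathbb P_1$ with respect to $\mathbb Q$.

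For Bernoulli parameters $p,p',p''$, the likelihood ratios of $p'$ and $p''$ against $p$ have inner product
$$1+\frac{(p'-p)(p''-p)}{p(1-p)}\ge0.$$
Let $\sigma'$ be an independent copy of $\sigma$. Multiplying over edges gives

$$
\mathbb E_{\mathbb Q}L_0^2=\mathbb E_{\mathbb Q}L_0L_1=\mathbb E\Phi,\qquad\mathbb E_{\mathbb Q}L_1^2=\mathbb E\Phi\Phi',
$$

where

$$
\begin{aligned}
\Phi&=\prod_{k<l\text{ in }R}\big\{1+\beta(\sigma_k^\top\mathbf J\sigma_l)(\sigma_k'^\top\mathbf J\sigma'_l)\big\},\\
\Phi'&=(1+\beta_{ij})\prod_{s\in\{i,j\}}\prod_{k\in R}\big\{1+\beta_s(y_s^\top\mathbf J\sigma_k)(y_s^\top\mathbf J\sigma_k')\big\}.
\end{aligned}
$$

Here $\beta=\rho^2\theta^2/(p(1-p))$ with $p=\rho(1-\nu\theta)$, so $m\beta\to\vartheta^2<1$. The other coefficients satisfy $\beta_i,\beta_j=O(\rho\theta)=O(\sqrt{\rho/n})$ and $\beta_{ij}=O(\rho)$.

Put $\mathbf O=m^{-1/2}\sum_k\sigma_k\sigma_k'^\top$. Then

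$$
\sum_{k\ne l}(\sigma_k^\top\mathbf J\sigma_l)(\sigma_k'^\top\mathbf J\sigma_l')=m\sum_{s,t=1}^{\nu}J_{ss}J_{tt}O_{st}^2-m(\operatorname{tr}\mathbf J)^2\le m\sum_{s=1}^{\nu}O_{ss}^2,
$$

because $J_{ss}J_{tt}=-1$ when $s\ne t$. Using $1+x\le e^x$, we find a constant $C$ such that

$$
0\le\Phi\le\exp\Big(\frac{m\beta}2\sum_sO_{ss}^2\Big),\qquad\Phi'\le\exp\big(C\sqrt\rho\,(1+\|\mathbf O\|_F)\big).
$$

Each entry of $\mathbf O$ is a normalised Rademacher sum, so $\mathbb E\exp(\lambda O_{st}^2/2)\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$. The diagonal entries are independent. Since $\vartheta<1$, the variable $\Phi$ has a bounded moment of some order greater than one. All exponential moments of $\|\mathbf O\|_F$ are bounded as well. Hölder's inequality and $e^x-1\le xe^x$ now give

$$
\mathbb E_{\mathbb Q}L_1^2\le C',\qquad\mathbb E_{\mathbb Q}(L_1-L_0)^2=\mathbb E\Phi(\Phi'-1)\le C'\sqrt\rho
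$$

for a constant $C'\ge1$.

In the sparse regime, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ therefore tends to zero, and the risk tends to one. In the dense regime, every test satisfies $\mathbb E_{\mathbb P_1}\phi\le\sqrt{C'\,\mathbb E_{\mathbb Q}\phi}$. Hence the risk is at least $1/(4C')-o(1)$. ∎

### A.5 Proof of Proposition 4.2

Use the form $\mathbf I_{2,1}$, with any further coordinates zero. Put $c_+=(1+c)/2$ and $c_-=(1-c)/2$. With independent uniform signs $\sigma_k$, $k\in R$, set

$$
X_k=(\sqrt{c_+},\sigma_k,\sigma_k),\qquad X_i=(\sqrt{c_+},\ c_-/2,\ -c_-/2),\qquad X_j=(\sqrt{c_+},0,0).
$$

These vectors have norm at most $2$. We have $K_{ik}=c_++c_-\sigma_k\in\{c,1\}$ for $k\in R$. Apart from these entries and their transposes, every entry of $\mathbf K$ equals $c_+$. So Condition A holds. Uniformly in $\omega$,

$$
\delta(\omega)^2\ge(1-o_P(1))\{c_+^2(\omega_1-\omega_2)^2+c_-^2\omega_1^2\}\ge(1-o_P(1))(3-\sqrt5)\,c_-^2 .
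$$

This exceeds $c_-^2/2=(1-c)^2/8$ with probability tending to one.

Each sign $\sigma_k$ affects only the edge $\{i,k\}$. After averaging over the signs, $\mathbf A$ is therefore exactly an Erdős–Rényi graph with edge probability $\rho c_+$. That law satisfies both null hypotheses, so the risk tends to one. ∎
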